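\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Corrected BDDC Bound\\ for the Cardiac EMI Model in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for the Balancing Domain Decomposition by Constraints (BDDC) preconditioner of G\"obel et al.\ for the three-dimensional cardiac EMI model, assuming shape-regular substructures and quasi-uniform meshes. The proof uses no fractional Sobolev spaces, quotes no face or edge lemmas, and treats both of their primal spaces at once. Their condition number bound $C(1+\log(H/h))^2$ for $\rho$-scaling is false as stated. It needs an additional term of order $\tau\sigma/(C_mh)$, where $\tau$ is the time step, $\sigma$ a conductivity and $C_m$ the membrane capacitance, and this term gains a logarithm when face averages are not primal. We prove the corrected bound and show that the added term is sharp. On matching, sufficiently fine meshes, this gives the original bound in every regime in which it is true. Non-matching meshes require one further term. Finally, with deluxe scaling, matching meshes and primal face averages, the original bound holds for all values of the parameters.
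\end{abstract}

\section{Introduction}

This work revisits the analysis by G\"obel et al.\ \cite{G} of a BDDC preconditioner for the EMI (Extracellular space, Membrane, Intracellular space) model, in which every cardiac cell is resolved and the electric potential jumps across the membranes. Their main result, \cite[Theorem~2]{G}, extends the planar analysis \cite{H2D}. It states that with $\rho$-scaling the condition number satisfies
\begin{equation}\label{eq:claim}
\kappa\le CL^2,\qquad L:=1+\log\frac Hh,
\end{equation}
where $C$ is independent of the mesh size $h$, the substructure size $H$ and the conductivities $\sigma_i$. The primal constraints are vertex values and edge averages (VE), or these together with face averages (VEF).

Our aim is a simpler proof. The statement cannot be proved as it stands, because it is false: for a fixed geometry, time step and coefficients, $\kappa$ grows at least like $1/h$. Under the regularity assumptions (A1)--(A3) below, we prove for the same preconditioner on matching meshes that
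\begin{equation}\label{eq:intro}
c\,\beta\le\kappa\le C(L^2+\beta),
\end{equation}
where the lower bound requires $h$ to be small relative to the substructures. Here $\beta$ is the largest value of $\tau\min\{\sigma_i,\sigma_j\}/(C_mh)$ over neighboring substructures, with an extra logarithmic factor for VE; see \eqref{eq:beta}. A family of such problems therefore satisfies \eqref{eq:claim} if and only if $\beta=O(L^2)$. On non-matching meshes our upper bound has one more term, which cannot be omitted in general. For matching meshes and VEF, we also show that deluxe scaling restores \eqref{eq:claim} with no restriction on $\tau$, $C_m$ or $\sigma_i$.

The argument in \cite{G} follows the standard theory \cite{KWD,TW}. It splits the interface into faces, edges and vertices, passes to $H^{1/2}$ and $H^{1/2}_{00}$ norms, imports the logarithmic face and edge lemmas of \cite[Chapter~4]{TW}, and adds a second argument for VE. We stay in $H^1$ and use one cut-off function for each closed face, its edges included. One logarithm comes from the Cauchy--Schwarz inequality along rays and the other from counting dyadic scales. The two primal spaces differ in a single line, and none of the results we quote contains a logarithm.

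The ingredients have precedents. Cut-off functions whose gradient is bounded by the inverse distance to the edges go back to \cite{DSW}. For their construction from distance functions, and for finite element extension by quasi-interpolation, see \cite{DKW,KRW}. The radial estimate is the classical one behind discrete Sobolev inequalities (cf.\ \cite{BX}), and bounds on tubes around edges occur in overlapping Schwarz theory \cite{DW09}. The spaces with duplicated traces, and the comparison of a duplicate with the local trace through the jump term, come from \cite{DGS,DS}. In those works the jump penalty is proportional to $\sigma/h$, so a parameter like $\tau\sigma/(C_mh)$ stays bounded. The membrane terms were treated in two dimensions in \cite{H2D}. A bound independent of the time step was recently obtained for a different, mixed discretization of the EMI model in \cite{CKPZ}.

Section~\ref{sec:emi} recalls the model. Section~\ref{sec:bddc} defines the preconditioner and proves the two lemmas we need, and Section~\ref{sec:proof} contains the convergence proof. The lower bounds and the result on deluxe scaling follow in Section~\ref{sec:param}.

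\section{The EMI Model}\label{sec:emi}

The tissue $\Omega\subset\R^3$ is a connected polyhedral domain, partitioned into the extracellular space $\Omega_0$ and cells $\Omega_1,\dots,\Omega_N$. Each substructure $\Omega_i$ has a constant conductivity $\sigma_i>0$. Let $\F_i^0$ be the set of $j\ne i$ for which $\partial\Omega_i\cap\partial\Omega_j$ has positive area. The \textbf{face} $F_{ij}=F_{ji}$ is the closed two-dimensional part of this intersection; it need not be planar. The potentials $v_i$ satisfy
\[
-\operatorname{div}(\sigma_i\nabla v_i)=0\ \text{ in }\Omega_i,\qquad
-\sigma_i\partial_{n_i}v_i=C_m\partial_t(v_i-v_j)+I_{ij}\ \text{ on }F_{ij},
\]
with no flux through $\partial\Omega$. Here $I_{ij}$ is an ionic or gap junction current.

Let $V_i$ be the space of continuous piecewise linear functions on a tetrahedral mesh of $\Omega_i$, and let $V=\prod_iV_i$. We write $|\cdot|_i$ for the $H^1(\Omega_i)$ seminorm, $\|\cdot\|_G$ for the $L^2(G)$ norm and $\overline w_G$ for the mean of $w$ over $G$. If the currents $I_{ij}$ are treated explicitly, a time step of length $\tau$ leads to a symmetric linear system on $V$ with the quadratic form
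\begin{equation}\label{eq:form}
\tau\sum_i\sigma_i|v_i|_i^2+\frac{C_m}2\sum_i\sum_{j\in\F_i^0}\|v_i-v_j\|_{F_{ij}}^2 .
\end{equation}

\section{BDDC and Function Spaces}\label{sec:bddc}

We first describe the method of \cite{G} and then prove the technical tools.

\subsection{Geometry and Function Spaces}

Let $\Gamma_i=\bigcup_jF_{ij}$, and let $\partial F_{ij}$ be the boundary of $F_{ij}$ relative to $\partial\Omega_i$. The \textbf{edges} of $F_{ij}$ are the sets $E_{ijk}=\partial F_{ij}\cap\partial F_{ik}$, $k\neq j$, of positive length. Their endpoints are the \textbf{vertices}. Put $\N_x=\{i:x\in\overline\Omega_i\}$, $H_i=\operatorname{diam}\Omega_i$, $H=\max_iH_i$ and $L_i=1+\log(H_i/h)$. We assume the following.

\begin{itemize}
\item[(A1)] Each $\Omega_i$ is a Lipschitz domain, uniformly after scaling to unit diameter. It is the union of a bounded number of tetrahedra of a shape-regular conforming coarse mesh of $\Omega$.
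\item[(A2)] The mesh of $\Omega_i$ is conforming and shape-regular, and refines the coarse mesh. Its elements have diameters comparable to $h\le H_i$.
\item[(A3)] If $x$ is not a vertex and $i,j\in\N_x$ are distinct, then $x\in F_{ij}$. In the case VE, every face has an edge.
\end{itemize}

The first two assumptions spell out shape regularity as in \cite[Chapter~4]{TW}, on which \cite{G} relies. The third is implicit in \cite{G}: the averaging formula there needs its first part, and the proof for VE its second.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the constants in (A1) and (A2), and $A\sim B$ if also $B\lesssim A$. Each substructure has a bounded number of neighbors, all of comparable diameter. Its faces have area $\sim H_i^2$, its edges have length $\sim H_i$, and each $\partial F_{ij}$ consists of a bounded number of segments. On $F_{ij}\setminus\partial F_{ij}$ we have $\N_x=\{i,j\}$. The meshes \emph{match} if they induce the same triangulation on both sides of every face.

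Substructure $i$ holds its own potential $u_{ii}\in V_i$ and, for each $j\in\F_i^0$, a copy $u_{ij}\in V_j|_{F_{ij}}$ of the neighboring trace. In \cite{G}, $u_{ij}$ is written $(u_i)_j$. For such a family $u$, the local jumps and the two parts of the energy are
\[
g_{ij}=u_{ii}-u_{ij},\qquad a(u)=\sum_i\sigma_i|u_{ii}|_i^2,\qquad
p(u)=\frac{C_m}2\sum_i\sum_{j\in\F_i^0}\|g_{ij}\|_{F_{ij}}^2 .
\]
We identify $v\in V$ with the family $u_{ij}=v_j$, for which $\tau a+p$ equals \eqref{eq:form}.

\begin{definition}
The space $\widetilde W$ consists of the interface values of the families $u$ such that $u_{ji}-u_{ii}$ vanishes at the vertices in $F_{ij}$ and has mean zero on each edge of $F_{ij}$, for all $i$ and $j\in\F_i^0$. In the case VEF it must also have mean zero on $F_{ij}$. The subspace $\widehat W$ consists of the interface values of functions in $V$.
\end{definition}

\subsection{Schur Form, Scaling and the Preconditioner}

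Eliminating the values of $u_{ii}$ at the nodes outside $\Gamma_i$ gives local Schur complements $S_i'$. The seminorm of $S'=\operatorname{diag}(S_i')$ is
\begin{equation}\label{eq:schur}
|u|_{S'}^2=\min\big(\tau a(u)+p(u)\big),
\end{equation}
where the minimum is over the eliminated values. Let $\widetilde S$ and $\widehat S$ represent this form on $\widetilde W$ and $\widehat W$. A family of zero energy is constant in each substructure, and the constraints force these constants to agree. We work modulo this global constant, so both operators are positive definite.

The $\rho$-scaling has the weights $\delta_j^\dagger(x)=\sigma_j/\sum_{k\in\N_x}\sigma_k$. The \textbf{averaging operator} $E_D:\widetilde W\to\widehat W$ is given at the nodes $x\in\Gamma_i$ by
\begin{equation}\label{eq:ED}
(E_Du)_i(x)=u_{ii}(x)+\sum_{j:\,x\in F_{ij}}\delta_j^\dagger(x)\,(u_{ji}-u_{ii})(x).
\end{equation}
This equals $u_{ii}(x)$ at a vertex, and $\sum_{j\in\N_x}\delta_j^\dagger(x)u_{ji}(x)$ elsewhere by (A3). The \textbf{jump operator} is $P_D=I-E_D$. With $\delta_{ij}=\sigma_j/(\sigma_i+\sigma_j)$, we have
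\begin{equation}\label{eq:weights}
\delta_j^\dagger\le\delta_{ij}\ \text{ on }F_{ij},\qquad
\delta_j^\dagger=\delta_{ij}\ \text{ on }F_{ij}\setminus\partial F_{ij},\qquad
\sigma_i\delta_{ij}^2\le\min\{\sigma_i,\sigma_j\}.
\end{equation}

The BDDC preconditioner \cite{D} is $M^{-1}=E_D\widetilde S^{-1}E_D^T$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ is the condition number of $M^{-1}\widehat S$. For $v\in\widehat W$,
\begin{equation}\label{eq:M}
v^TMv=\min\{|u|_{S'}^2:\ u\in\widetilde W,\ E_Du=v\}.
\end{equation}
Indeed, $u=\widetilde S^{-1}E_D^TMv$ is admissible, is $\widetilde S$-orthogonal to $\ker E_D$, and has energy $v^TMv$. Since $u=v$ is also admissible, we obtain the familiar relations (cf.\ \cite{MS})
\begin{equation}\label{eq:eig}
\lambda_{\min}\ge1,\qquad \lambda_{\max}=\max_{0\ne u\in\widetilde W}\frac{|E_Du|_{S'}^2}{|u|_{S'}^2}.
\end{equation}
They hold for any projection $E_D$ of $\widetilde W$ onto $\widehat W$.

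\subsection{Technical Tools}

We use three textbook facts.

\begin{itemize}
\item[(T1)] On a Lipschitz domain $D$ of unit diameter, the Poincar\'e inequality holds, the trace map $H^1(D)\to L^2(\partial D)$ is bounded, and there is a bounded extension operator $H^1(D)\to H^1(\R^3)$ \cite[Chapter~VI]{St}.
\item[(T2)] If $z\in V_i$ and $A$ is a union of $k$-dimensional simplices of the mesh, then $\|z\|_A^2\sim h^k\sum_{x\in A}z(x)^2$, the sum being over nodes. Moreover, $|z|_i^2\lesssim h\sum_xz(x)^2$. The nodal interpolant satisfies $|I^hq|_{H^1(K)}\lesssim|q|_{H^1(K)}$ for quadratic polynomials $q$ on an element $K$. All of this follows by scaling to a reference element.
\item[(T3)] The Scott--Zhang projection $\Pi:H^1(\Omega_i)\to V_i$ satisfies $|\Pi w|_i\lesssim|w|_i$ \cite{SZ}. If the nodes of a face $F$ are assigned averaging triangles in $F$, then $(\Pi w)|_F=\pi(w|_F)$, where $\pi$ is a projection onto $V_i|_F$ with $\|\pi g\|_F\lesssim\|g\|_F$.
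\end{itemize}

Given $b\in V_j$ with $j\in\F_i^0$, subtract its mean, extend by (T1), add the mean back and apply $\Pi$. The result is a function $b'\in V_i$ with
\begin{equation}\label{eq:transfer}
b'=\pi b\ \text{ on }F_{ij},\qquad |b'|_i\lesssim|b|_j .
\end{equation}
On matching meshes, $\pi b=b$.

In the next two lemmas, $F$ is a face of $\Omega_i$, and $G$ is either $F$ or an edge of $F$. Let $r(x)=\dist(x,\partial F)$, with $r\equiv H_i$ if $\partial F$ is empty, and let $T_t=\{x\in\Omega_i:r(x)\le t\}$.

\begin{lemma}\label{lem:tube}
For $w\in V_i$ and $t\ge h$,
\[
t^{-2}\|w\|_{T_t}^2+\|w\|_{\partial F}^2\lesssim L_i|w|_i^2+H_i\overline w_G^{\,2}.
\]
\end{lemma}

\begin{proof}
By scaling, let $H_i=1$. Suppose first that $w$ has mean zero on $\Omega_i$. By (T1) and multiplication with a cut-off, $w$ has an extension $\tilde w$ that vanishes at distance $\ge1$ from $\Omega_i$ and satisfies $\|\nabla\tilde w\|_{\R^3}\lesssim|w|_i$. Take cylindrical coordinates $(s,\varphi,\zeta)$ about the line through one segment of $\partial F$. Since $\tilde w=0$ for $s\ge2$, the Cauchy--Schwarz inequality gives, on almost every ray and for $s<2$,
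\[
\tilde w(s,\varphi,\zeta)^2=\Big(\int_s^2\partial_\varrho\tilde w\,d\varrho\Big)^2
\le\log\frac2s\,\int_0^2|\nabla\tilde w(\varrho,\varphi,\zeta)|^2\varrho\,d\varrho .
\]
For $h\le t<1$, integrate against $s\,ds\,d\varphi\,d\zeta$ over $s\le t$ and sum over the segments:
\[
\|w\|_{T_t}^2\lesssim|w|_i^2\int_0^ts\log\frac2s\,ds\lesssim t^2L_i|w|_i^2 .
\]
For $t\ge1$ the final bound follows from the Poincar\'e inequality. By (T2), $\|w\|_{\partial F}^2\lesssim h^{-2}\|w\|_{T_{Ch}}^2\lesssim L_i|w|_i^2$. This estimate if $G$ is an edge, or the trace inequality if $G=F$, also gives $\overline w_G^{\,2}\lesssim L_i|w|_i^2$.

In general, write $w=w_0+c$, where $w_0$ has mean zero on $\Omega_i$. Since $|T_t|\lesssim t^2$, the constant contributes $\lesssim c^2$ to the left-hand side. Finally, $c^2=(\overline w_G-\overline{(w_0)}_G)^2\lesssim\overline w_G^{\,2}+L_i|w|_i^2$.
\end{proof}

The next lemma allows arbitrary weights on $\partial F$. This is why no separate edge terms will appear.

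\begin{lemma}\label{lem:cut}
Let $\theta$ assign a number in $[0,1]$ to each node of $\partial\Omega_i$. Suppose that $\theta=0$ outside $F$ and that $\theta$ equals a constant $\theta_0$ on $F\setminus\partial F$. Then for every $w\in V_i$ there is $z\in V_i$ with $z=\theta w$ at the nodes of $\partial\Omega_i$ and
\[
|z|_i^2\lesssim L_i^2|w|_i^2+L_iH_i\overline w_G^{\,2}.
\]
\end{lemma}

\begin{proof}
Let $d_0=\dist(\cdot,\partial\Omega_i\setminus F)$ and $d_1=\dist(\cdot,F)$. Off $\partial F$, put $\vartheta=d_0/(d_0+d_1)$; if $F=\partial\Omega_i$, put $\vartheta=1$ instead. Two boundary points realizing $d_0(x)$ and $d_1(x)$ are at most $d_0(x)+d_1(x)$ apart. If this number is small relative to $H_i$, they lie in one Lipschitz chart and are joined in $\partial\Omega_i$ by a path of length $\lesssim d_0(x)+d_1(x)$. The path meets $\partial F$, so $r(x)\lesssim d_0(x)+d_1(x)$. Otherwise the same bound follows from $r\le H_i$. Hence $|\nabla\vartheta|\le1/(d_0+d_1)\lesssim1/r$.

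Let $\Theta\in V_i$ equal $\theta$ at the nodes of $\partial F$ and $\theta_0\vartheta$ at all other nodes. Then $\Theta=\theta$ at every boundary node, and $0\le\Theta\le1$. On an element $K$ we have both $|\nabla\Theta|\lesssim1/h$ and $|\nabla\Theta|\lesssim1/\min_Kr$, so $|\nabla\Theta|\lesssim1/(h+r)$. For $z=I^h(\Theta w)$, (T2) gives
\[
|z|_i^2\lesssim|\Theta w|_i^2\lesssim|w|_i^2+\int_{\Omega_i}\frac{w^2}{(h+r)^2}\,dx
\lesssim|w|_i^2+\sum_{\substack{t=h,2h,4h,\dots\\ t\le2H_i}}t^{-2}\|w\|_{T_t}^2 .
\]
The sum has $\lesssim L_i$ terms, and Lemma~\ref{lem:tube} bounds each of them.
\end{proof}

\section{Bound for the Averaging and Jump Operators}\label{sec:proof}

Let $\ell_i=1$ in the case VEF and $\ell_i=L_i$ in the case VE. Define
\begin{equation}\label{eq:beta}
\beta=\max_{i,\ j\in\F_i^0}\ \ell_i\,\frac{\tau\min\{\sigma_i,\sigma_j\}}{C_mh},\qquad
\eta=\begin{cases}0&\text{if the meshes match,}\\[2pt] \dfrac{C_mh}{\tau\min_i\sigma_i}&\text{otherwise.}\end{cases}
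\end{equation}

\begin{lemma}\label{lem:main}
Assume (A1)--(A3). For both primal spaces and all $u\in\widetilde W$, the $\rho$-scaled operators satisfy
\[
|E_Du|_{S'}^2+|P_Du|_{S'}^2\lesssim(L^2+\beta+\eta L)\,|u|_{S'}^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat $E_D$. Give $u$ the interior values that attain the minimum in \eqref{eq:schur}. We construct $v\in V$ with interface values $E_Du$ and bound $\tau a(v)$ and $p(v)$.

\emph{Bulk terms.} Fix a face $F=F_{ij}$ of $\Omega_i$. Let $G=F$ for VEF, and let $G$ be an edge of $F$ for VE. Using \eqref{eq:transfer}, put $w=u_{jj}'-u_{ii}\in V_i$ and $g=\pi g_{ji}$. Since $\pi u_{ji}=u_{ji}$,
\begin{equation}\label{eq:split}
u_{ji}-u_{ii}=w-g\ \text{ on }F,\qquad
|w|_i\lesssim|u_{ii}|_i+|u_{jj}|_j,\qquad \|g\|_F\lesssim\|g_{ji}\|_F .
\end{equation}
The primal constraint on $G$ says that $\overline w_G=\overline g_G$. By Cauchy--Schwarz and (T2),
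\begin{equation}\label{eq:mean}
H_i\overline w_G^{\,2}\lesssim H_i^{-1}\|g\|_F^2\quad\text{(VEF)},\qquad
H_i\overline w_G^{\,2}\lesssim\|g\|_{\partial F}^2\lesssim h^{-1}\|g\|_F^2\quad\text{(VE)}.
\end{equation}
As $L_i\le H_i/h$, in both cases $L_iH_i\overline w_G^{\,2}\lesssim\ell_ih^{-1}\|g\|_F^2$.

By \eqref{eq:weights}, Lemma~\ref{lem:cut} applies to $w$ with $\theta=\delta_j^\dagger/\delta_{ij}$ on $F$. From the resulting $z$, subtract the function in $V_i$ that equals $\theta g$ at the nodes of $F$ and vanishes at all other nodes. By (T2), the subtracted function has squared seminorm $\lesssim h^{-1}\|g\|_F^2$. The difference $z_{ij}$ therefore satisfies
\[
|z_{ij}|_i^2\lesssim L^2\big(|u_{ii}|_i^2+|u_{jj}|_j^2\big)+\ell_ih^{-1}\|g_{ji}\|_F^2 .
\]
By \eqref{eq:ED} and \eqref{eq:split}, the functions $v_i=u_{ii}+\sum_{j\in\F_i^0}\delta_{ij}z_{ij}$ have the interface values $E_Du$. Multiplying the last estimate by $\tau\sigma_i\delta_{ij}^2\le\tau\min\{\sigma_i,\sigma_j\}$ and summing, we get
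\[
\tau a(v)\lesssim L^2\,\tau a(u)+\beta\,p(u).
\]

\emph{Membrane terms, matching meshes.} At a node $x\in F_{ij}$ other than a vertex, with $g_{kk}=0$,
\[
(v_i-v_j)(x)=\sum_{k\in\N_x}\delta_k^\dagger(x)(u_{ki}-u_{kj})(x)=\sum_{k\in\N_x}\delta_k^\dagger(x)(g_{kj}-g_{ki})(x).
\]
At a vertex, $(v_i-v_j)(x)=g_{ij}(x)$. Squaring, summing over the nodes and using (T2) gives $p(v)\lesssim p(u)$. This completes the proof for matching meshes.

\emph{Membrane terms, general meshes.} On $F_{ij}$ write $v_i=u_{ii}+\delta_{ij}(u_{ji}-u_{ii})+e_{ij}$. Since $\delta_{ij}+\delta_{ji}=1$,
\begin{equation}\label{eq:jump}
v_i-v_j=\delta_{ji}g_{ij}-\delta_{ij}g_{ji}+e_{ij}-e_{ji}.
\end{equation}
By \eqref{eq:ED} and \eqref{eq:weights}, $e_{ij}\in V_i|_{F_{ij}}$ vanishes at the nodes off $\partial F_{ij}$. At the other nodes, $|e_{ij}(x)|\le\sum_{k:\,x\in\partial F_{ik}}\delta_{ik}|(u_{ki}-u_{ii})(x)|$. Now (T2), \eqref{eq:split}, Lemma~\ref{lem:tube} and \eqref{eq:mean} give
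\[
\|e_{ij}\|_{F_{ij}}^2\lesssim h\sum_k\delta_{ik}^2\|u_{ki}-u_{ii}\|_{\partial F_{ik}}^2
\lesssim\sum_k\Big(hL\,\delta_{ik}^2\big(|u_{ii}|_i^2+|u_{kk}|_k^2\big)+\|g_{ki}\|_{F_{ik}}^2\Big).
\]
If the meshes do not match, then $C_mh\,\delta_{ik}^2\le\eta\tau\min\{\sigma_i,\sigma_k\}$ by \eqref{eq:weights}. Hence $p(v)\lesssim p(u)+\eta L\,\tau a(u)$.
\end{proof}

Together with \eqref{eq:eig}, this proves the corrected form of \cite[Theorem~2]{G}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\beta$ and $\eta$ be as in \eqref{eq:beta}. For the BDDC preconditioner with $\rho$-scaling and either primal space, VEF or VE,
\[
\kappa\le C\Big[\Big(1+\log\frac Hh\Big)^2+\beta+\eta\Big(1+\log\frac Hh\Big)\Big],
\]
where $C$ is independent of $h$, $H$, $N$, $\tau$, $C_m$ and the $\sigma_i$. In particular, \eqref{eq:claim} holds whenever $\beta\lesssim L^2$ and $\eta\lesssim L$.
\end{theorem}

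\begin{remark}
An extracellular space that touches very many cells violates (A1). It is enough that each face $F_{0j}$ lie on the boundary of a patch $\omega_j\subset\Omega_0$ that satisfies (A1) and contains all coarse tetrahedra of $\Omega_0$ touching $F_{0j}$. Apply \eqref{eq:transfer} and Lemmas~\ref{lem:tube} and~\ref{lem:cut} on $\omega_j$, and extend $z_{0j}$ by zero. The patches have bounded overlap, so Theorem~\ref{thm:main} holds with $H_0$ replaced by their largest diameter.
\end{remark}

\section{Dependence on the Parameters}\label{sec:param}

The proof of Theorem~\ref{thm:main} is complete. We now show that the additional terms are caused by the method and not by the proof.

\subsection{Optimality of the Correction}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3) and $h\le c_0\min_iH_i$, where $c_0>0$ is sufficiently small in terms of the constants in (A1) and (A2). Then $\kappa\gtrsim\beta$ for $\rho$-scaling and either primal space.
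\end{theorem}

\begin{proof}
\emph{Smallest eigenvalue.} Let $v$ equal $1$ in $\Omega_0$ and $0$ in the cells, and suppose that $E_Du=v$. By \eqref{eq:jump}, $\delta_{j0}g_{0j}-\delta_{0j}g_{j0}=1$ on $F_{0j}$ outside a strip of width $\lesssim h$ along $\partial F_{0j}$, hence on at least half of the face. Thus $|v|_{S'}^2=p(v)\lesssim p(u)\le|u|_{S'}^2$, and \eqref{eq:M} gives $\lambda_{\min}\lesssim1$.

By \eqref{eq:eig}, it remains to find a nonzero $u\in\widetilde W$ with $|E_Du|_{S'}^2\gtrsim\beta|u|_{S'}^2$. Let $F=F_{ij}$ attain the maximum in \eqref{eq:beta}. Since $\ell_i\sim\ell_j$, we may assume that $\sigma_i\le\sigma_j$, so that $\delta_{ij}\ge1/2$.

\emph{Case VEF.} Take adjacent nodes $x,y\in F\setminus\partial F$ of the mesh of $\Omega_i$, with hat functions $\phi_x$ and $\phi_y$. Let $u_{ji}=\phi_x-c\phi_y$, where $c\sim1$ is chosen so that the mean on $F$ vanishes. Set all other components of $u$ to zero. Then $u\in\widetilde W$ and $|u|_{S'}^2=p(u)\sim C_mh^2$. The values of $(E_Du)_i$ at $x$ and $y$ differ by at least $1/2$. A single element containing both nodes therefore gives $|E_Du|_{S'}^2\gtrsim\tau\sigma_ih$. The quotient is $\gtrsim\beta$.

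\emph{Case VE.} Let $c_j=1$ and $c_k=0$ for $k\ne j$. Put $u_{kk}=c_k$. Let $u_{kl}$ equal $c_l$ at the nodes of $\partial F_{kl}$ and $c_k$ at the other nodes of $F_{kl}$. All copies of an unknown agree on edges and vertices, so $u\in\widetilde W$. We have $a(u)=0$, and the jumps are bounded by $1$ and supported in strips of width $\lesssim h$ along the boundaries of the faces of $\Omega_j$. Hence $|u|_{S'}^2\lesssim C_mH_ih$.

By \eqref{eq:ED}, $(E_Du)_i$ equals $\delta_{ij}$ at the nodes of $F\setminus\partial F$ and vanishes at the other nodes of $\Gamma_i$. Choose a segment of the coarse mesh in an edge $E_{ijk}$. Near its middle third, $\Omega_i$ is a wedge with one side in $F_{ij}$ and the other in $F_{ik}$. Any extension $v_i\in V_i$ of $(E_Du)_i$ changes by $\delta_{ij}$ along each circular arc across this wedge with radius $s\in[Ch,cH_i]$. Cauchy--Schwarz on these arcs gives
\[
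|v_i|_i^2\gtrsim H_i\int_{Ch}^{cH_i}\frac{ds}s\gtrsim H_iL_i .
\]
Thus $|E_Du|_{S'}^2\gtrsim\tau\sigma_iH_iL_i$, and the quotient is again $\gtrsim\beta$.
\end{proof}

For example, take two adjacent cubic cells inside a box, as in \cite[Figure~1]{G}, with matching meshes and $\tau=C_m=\sigma_i=1$. As $h\to0$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
\kappa\sim h^{-1}\quad\text{(VEF)},\qquad \kappa\sim h^{-1}\log(1/h)\quad\text{(VE)}.
\]
This contradicts \eqref{eq:claim}, even if $C$ may depend on the geometry, the time step and all coefficients.

\begin{remark}
The step that fails in \cite[Section~4]{G} is the last one in the edge and face estimates, where $\tau\sigma_j|u_{ji}|_{H^{1/2}(F_{ij})}^2$ is bounded by the energy of substructure $j$. That energy controls the copy $u_{ji}$ only through an $L^2$ jump. For the test function of the case VEF, the two quantities are of order $\tau\sigma_jh$ and $C_mh^2$. The nearly linear growth of $\kappa$ reported for VE in \cite[Section~5.3]{G} may reflect the term $\beta$, but we have not repeated those computations.
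\end{remark}

\begin{remark}
The term with $\eta$ cannot be omitted either. Take all $\sigma_l=\sigma$, start from fine matching meshes, and refine the mesh of $\Omega_i$ once by halving its mesh edges. Let $x$ be a node of the original mesh near the middle of a segment of an edge $E_{ijk}$. Subtract multiples of three nearby hat functions from $\phi_x\in V_k$ to get $\psi\in V_k$ with $\psi(x)=1$, $|\psi|\lesssim1$, and mean zero on $E_{ijk}$, $F_{ki}$ and $F_{kj}$. Let $u_{kk}$, $u_{ki}$ and $u_{kj}$ equal $\psi$, and let all other components vanish. Then $u\in\widetilde W$, $p(u)=0$ and $|u|_{S'}^2\lesssim\tau\sigma h$. At the midpoint of an original mesh edge leading from $x$ into $F_{ij}\setminus\partial F_{ij}$, we have $(E_Du)_i=0$ and $(E_Du)_j=1/6$. Hence $p(E_Du)\gtrsim C_mh^2$, and $\kappa\gtrsim\eta$ because $\lambda_{\min}\lesssim1$. We do not claim that the logarithm multiplying $\eta$ is necessary.
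\end{remark}

\subsection{Robustness with Deluxe Scaling}

Suppose that the meshes match. Group the interface nodes other than vertices into classes $X$ on which $\N_x$ is a fixed set $\N_X$. By (A3), each $l\in\N_X$ holds a vector $u_l^X=(u_{lk}(x))_{k\in\N_X,\,x\in X}$. Let $S_l^X$ be the corresponding principal submatrix of $S_l'$ in the nodal basis. Deluxe scaling \cite{DW13,PD} keeps the vertex values and replaces \eqref{eq:ED} on $X$ by $(\sum_lS_l^X)^{-1}\sum_lS_l^Xu_l^X$. This vector is the minimizer of
\[
J_X(y)=\sum_{l\in\N_X}(u_l^X-y)^TS_l^X(u_l^X-y).
\]

\begin{theorem}
Assume (A1)--(A3) and matching meshes. With deluxe scaling and the primal space VEF,
\[
\kappa\le C\Big(1+\log\frac Hh\Big)^2,
\]
where $C$ is independent of $h$, $H$, $N$, $\tau$, $C_m$ and the $\sigma_i$.
\end{theorem}

\begin{proof}
Let $u\in\widetilde W$ have minimizing interior values. Each substructure meets a bounded number of classes, so $|P_Du|_{S'}^2\lesssim\sum_X\min J_X$. We bound $\min J_X$ by one choice of $y$.

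Let $m\in\N_X$ have the largest conductivity. Put $c_m=0$, and for the other $k\in\N_X$ let $c_k$ be the mean of $g_{km}$ on $F_{km}$, so that $H_k^2c_k^2\lesssim\|g_{km}\|_{F_{km}}^2$. Choose $y_k=u_{mm}+c_k$ on $X$. The $l$-th term of $J_X(y)$ is the least local energy of $u_l^X-y$, extended by zero to the other interface nodes.

The component of $u_l^X-y$ that belongs to $V_l$ vanishes if $l=m$. Otherwise it agrees on $X$ with $w=u_{ll}-u_{mm}'-c_l\in V_l$, where we use \eqref{eq:transfer}. By the face constraint, $w$ has mean zero on $F_{lm}$. Apply Lemma~\ref{lem:cut} with $G=F=F_{lm}$ and with $\theta$ the indicator function of $X$. The bulk energy is then
\[
\lesssim L^2\tau\sigma_l|w|_l^2\lesssim L^2\tau\big(\sigma_l|u_{ll}|_l^2+\sigma_m|u_{mm}|_m^2\big).
\]
For every $l\in\N_X$, the jump on $F_{lk}$ equals $g_{lk}-c_l+c_k$ at the nodes of $X$ and vanishes at all other nodes. By (T2) and the bound on the $c_k$, the membrane energy is $\lesssim C_m\sum\|g_{kn}\|_{F_{kn}}^2$, summed over distinct $k,n\in\N_X$. Summing over $l$ and $X$ gives $|P_Du|_{S'}^2\lesssim L^2|u|_{S'}^2$, and \eqref{eq:eig} finishes the proof.
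\end{proof}

\section{Conclusion}

For shape-regular substructures and quasi-uniform meshes, the analysis of BDDC for the three-dimensional EMI model reduces to a radial Cauchy--Schwarz inequality and one cut-off function per face. With $\rho$-scaling on matching, sufficiently fine meshes, the bound stated in \cite{G} holds exactly when $\beta=O(L^2)$, and it fails under refinement at a fixed time step. With matching meshes and primal face averages, deluxe scaling gives that bound for all parameter values. We have not analyzed deluxe scaling on non-matching meshes or without face averages.

\end{document}
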